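\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}

\title{On the Size of the Static Degree Greedy Independent Set:\\ A Short Proof by Weighted Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The static degree greedy algorithm builds an independent set by visiting the nodes of a graph in increasing order of their original degree. Umar, Barbier, Jonckheere and S\'aenz determined its limiting performance on the configuration model by passing, phase by phase, to an infinite system of differential equations. We give a short, self-contained proof of their theorem that uses no limiting dynamics. A weighted count of the half-edges in a single degree class is conserved up to an error of order $\sqrt n$, and comparing its initial and final values gives the length of the corresponding phase. The only concentration tool is Chebyshev's inequality. The argument needs only a convergent mean degree in place of the second moment assumption, and it reduces the doubly indexed recursion for the limit to a scalar one. We also correct some misprinted exponents in that recursion, and give a short proof of the companion result for Max $K$-SAT.
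\end{abstract}

\section{Introduction}

Greedy heuristics provide the baselines against which algorithms for hard optimization problems are measured, so it is useful to know exactly how they perform on random instances. For the \emph{maximum independent set} (MIS) problem, the basic heuristic visits the nodes in some order and keeps each node that has no neighbor among those already kept. The \emph{static degree greedy} (SDG) algorithm does this in increasing order of degree.

When the order is uniformly random, the size of the output is well understood. Wormald \cite{wormald} found it for random regular graphs by the differential equation method. Bermolen, Jonckheere and Moyal \cite{bjm} and Brightwell, Janson and Luczak \cite{bjl} treated general degree sequences through infinite-dimensional fluid limits. A second approach solves the process on a tree and transfers the answer to finite graphs by a correlation decay argument \cite{gg,kmms}. Fluid limits have also been obtained for explorations that select nodes of degree one \cite{js}, and for those in which nodes are activated at degree-dependent rates \cite{bjls}.

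The law of large numbers for SDG is the main theorem of Umar, Barbier, Jonckheere and S\'aenz \cite[Theorem~1]{ubjs}, who use it to study how slowly the advantage of SDG over the degree-blind rule disappears as the mean degree grows. Their argument, the only one we know, embeds the algorithm in continuous time and follows the number of unexplored nodes of every degree. It integrates one infinite system of differential equations per phase. For the convergence of the process to these equations, it refers to similar proofs in \cite{js}.

Here we prove the theorem without approximating any trajectory. If time is measured in revealed edges, the number of unpaired half-edges is deterministic, and so is the risk that a waiting node of a given degree is blocked at each step. Dividing by the resulting survival probability cancels the effect of blocking. This leaves one nearly conserved quantity for each degree, which we evaluate at just two times.

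Several ingredients come from earlier work. We reveal only the edges at selected nodes, as in \cite{bjl,ubjs}, and we keep the division into phases of \cite{ubjs}. Weighting by inverse probabilities is classical in sampling theory \cite{ht}, and Bollob\'as and Riordan \cite{br} use a martingale rescaled in this way to study the giant component. Our contribution is the observation that this weighting determines the end of each phase of SDG directly, so that it can replace the entire fluid limit.

Section~\ref{sec:sdg} defines the algorithm and states the main result, Theorem~\ref{thm:sdg}. Section~\ref{sec:discussion} identifies our formula with that of \cite{ubjs} and compares the two arguments. Section~\ref{sec:ksat}, which is independent of the rest, treats Max $K$-SAT. The proofs are in Appendices~\ref{ap:sdg} and~\ref{ap:rc}, and neither relies on a result from the works cited above.

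\section{The algorithm for MIS and its asymptotic analysis}\label{sec:sdg}

\paragraph{Configuration model.}
Let $d_n$ be a degree sequence on $n$ nodes, with $n_i$ nodes of degree $i$ and even total degree $N=\sum_i i n_i$. The multigraph $G\sim\mathrm{CM}_n(d_n)$ is obtained by giving each node as many half-edges as its degree and pairing the $N$ half-edges uniformly at random. We assume that, for some probability distribution $(p_i)_{i\ge0}$,
\begin{equation}\label{eq:assumption}
    \frac{n_i}{n}\to p_i\quad\text{for all } i\ge0,
    \qquad\text{and}\qquad
    \frac Nn\to\lambda\in(0,\infty).
\end{equation}
In \cite{ubjs} the second moment of the degrees is assumed to converge to the finite limit $\sum_i i^2p_i$. By uniform integrability, this implies \eqref{eq:assumption} with $\lambda=\sum_i ip_i$, unless $p_0=1$. That case is trivial: all isolated nodes are selected, so the limiting proportion is $1$.

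\paragraph{Static degree greedy (SDG) algorithm.}
All nodes start \emph{unexplored}. While unexplored nodes remain, the algorithm takes one whose degree in $G$ is smallest, breaking ties uniformly. This node becomes \emph{active}, and its unexplored neighbors become \emph{blocked}. As in \cite{bjl,ubjs}, a loop does not prevent activation. We write $A_i$ for the final number of active nodes of degree $i$, and $\rho_{\mathrm{SDG}}(G)=\sum_i A_i/n$.

\paragraph{Asymptotic performance of SDG.}
Set $q_0=1$ and, for $i\ge1$, define $q_i\in[0,q_{i-1}]$ by
\begin{equation}\label{eq:q}
    \int_{q_i}^{q_{i-1}}x^{1-i}\,dx=\frac{ip_i}{\lambda}.
\end{equation}
These equations have a unique solution. Indeed, Fatou's lemma gives $\sum_i ip_i\le\lambda$, so $q_1=1-p_1/\lambda\ge0$. If $q_1>0$, then each later $q_i$ exists and is positive, because the integral diverges at zero for $i\ge2$. If $q_1=0$, then $p_i=q_i=0$ for all $i\ge2$. Finally, put
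\begin{equation}\label{eq:I}
    I_0=p_0,\qquad I_i=\frac{\lambda}{2i}\bigl(q_{i-1}^2-q_i^2\bigr)\quad\text{for } i\ge1.
\end{equation}

\begin{theorem}\label{thm:sdg}
Let $G\sim\mathrm{CM}_n(d_n)$, where $d_n$ satisfies \eqref{eq:assumption}. Then $A_i/n\xrightarrow{\proba}I_i$ for every $i\ge0$, and
\begin{equation*}
    \rho_{\mathrm{SDG}}(G)\xrightarrow{\proba}\sum_{i=0}^\infty I_i .
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{ap:sdg}. We check next that the $I_i$ are the constants of \cite[Theorem~1]{ubjs}, once the misprints in their definition are corrected.

\section{Discussion of the result for MIS}\label{sec:discussion}

\subsection{Agreement with the original recursion}

The limit in \cite{ubjs} is expressed through a sequence $u_i$ and an array $m_i(j)$. To recover them, set
\begin{equation*}
    u_i=\lambda q_i^2,\qquad m_i(j)=p_jq_i^{\,j}\,\mathbf 1_{\{j>i\}}\qquad(i\ge0,\ j\ge1),
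\end{equation*}
so that $u_0=\lambda$ and $m_0(j)=p_j$. Suppose $q_{i-1}>0$ and write $\theta_i=q_i/q_{i-1}$. Evaluating the integral in \eqref{eq:q} gives $q_i^{2-i}=q_{i-1}^{2-i}+i(i-2)p_i/\lambda$ for $i\ne2$, and $q_2=q_1e^{-2p_2/\lambda}$. Since $m_{i-1}(i)/u_{i-1}=p_iq_{i-1}^{i-2}/\lambda$, this reads
\begin{equation*}
    \theta_i=\Bigl(1+i(i-2)\frac{m_{i-1}(i)}{u_{i-1}}\Bigr)^{-\frac1{i-2}}\quad(i\neq2),
    \qquad
    \theta_2=e^{-2m_1(2)/u_1}.
\end{equation*}
The definitions then give
\begin{equation}\label{eq:original}
    m_i(j)=m_{i-1}(j)\,\theta_i^{\,j}\quad(j>i),\qquad
    u_i=u_{i-1}\theta_i^2,\qquad
    I_i=\frac{u_{i-1}}{2i}\bigl(1-\theta_i^2\bigr).
\end{equation}
If $q_{i-1}=0$, all three quantities vanish.

This is the recursion of \cite{ubjs}, with the following corrections to the printed version.
\begin{enumerate}
    \item The initial condition $m_i(0)=p_i$ should be $m_0(i)=p_i$.
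    \item In the formula for $m_i(j)$ with $i\ne2$, the exponent $1/(i-2)$ should be $j/(i-2)$.
    \item In the formulas for $u_2$ and $I_2$, the factor $e^{-2m_1(2)/u_1}$ should be $e^{-4m_1(2)/u_1}$.
\end{enumerate}
These are slips of transcription: the explicit solutions in \cite[Appendix~A]{ubjs}, evaluated at the phase durations found there, give exactly \eqref{eq:original}. Read literally, however, the printed statement is false. For $2$-regular graphs it gives $(1-e^{-1})/2<1/3$, although every maximal independent set contains at least a third of the nodes. Theorem~\ref{thm:sdg} gives $(1-e^{-2})/2$ in this case, and $\frac12\bigl(1-(d-1)^{-2/(d-2)}\bigr)$ for $d$-regular graphs with $d\ge3$. These are the classical values of Flory and Wormald; see \cite{bjl,wormald}.

\subsection{Why one count per degree suffices}

Equation \eqref{eq:q} has a simple heuristic reading. Each pairing uses two half-edges, but only one of them is drawn at random. So when a fraction $x^2$ of all half-edges is unpaired, a half-edge that has only been waiting has survived with probability about $x$, and a waiting node of degree $i$ with probability about $x^i$. A node of degree $i$ activated at that moment therefore stands for $x^{-i}$ members of its original class. Lowering $x$ by $dx$ takes $Nx\,dx$ pairings, that is, $Nx\,dx/i$ activations. The class is exhausted when $\int x^{-i}\,Nx\,dx/i$ reaches $n_i$, which is \eqref{eq:q}.

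The variable $x$ is familiar from the uniform order. It appears as $e^{-\tau}$ in the solution of the fluid limit in \cite{bjl}, and an integral equation similar to \eqref{eq:q} gives the parking constant of a random tree \cite{dfk}. The value $q_1$ also occurs in \cite{js}. We apply the weight $x^{-i}$ to the finite process itself, which removes three tasks.

First, there is no convergence to a differential equation to prove. We thus need neither the tightness and uniqueness arguments of \cite{bjl} nor the stability estimates behind the method of \cite{wormald}. Second, the other degree classes need not be followed. The count for degree $i$ starts at time zero from the known value $in_i$, so a single number, the end of the previous phase, is passed from one phase to the next. Third, each step reveals one edge and has a bounded effect on the count, so no moment estimate for the jumps is required. The argument is also the same for all degrees, including $i=2$.

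\section{Beyond the MIS: the case of Max $K$-SAT}\label{sec:ksat}

The second theorem of \cite{ubjs} can also be proved by direct counting. The notation of this section and of Appendix~\ref{ap:rc} is separate from that used for MIS.

\paragraph{Random clause (RC) algorithm.}
Fix $K\ge2$ and $\alpha>0$. Let $\Phi_n$ consist of $m=\lfloor\alpha n\rfloor$ clauses of $K$ literals each, all drawn independently and uniformly from the $2n$ literals on $n$ variables. A clause is \emph{undecided} if the current partial assignment neither satisfies nor falsifies it. While such clauses exist, RC picks one uniformly and makes a uniformly chosen unassigned literal in it true. Let $\rho_{\mathrm{RC}}(\Phi_n)$ be the final proportion of satisfied clauses.

\paragraph{Asymptotic performance of RC.}
With $x=1-t$, $U=\sum_{j=1}^Ku_j$ and $u_{K+1}=0$, the limit is described in \cite{ubjs} by the system
\begin{equation}\label{eq:rc}
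    u_j'=-\frac{ju_j}{x}-\frac{u_j}{U}+\frac{(j+1)u_{j+1}}{2x},\qquad
    s'=1+\sum_{j=1}^K\frac{ju_j}{2x},\qquad
    f'=\frac{u_1}{2x},
\end{equation}
where $1\le j\le K$, $u_K(0)=\alpha$, and all other initial values are zero. Let $[0,t_*)$ be the maximal interval on which $x$ and $U$ are positive. For $0\le t<1$, define
\begin{equation*}
    h(t)=\Bigl(\frac t2\Bigr)^K,\qquad g(t)=\Bigl(1-\frac t2\Bigr)^K-h(t),\qquad
    a(t)=\int_0^t\frac{dy}{g(y)},\qquad b(t)=\int_0^t\frac{h(y)}{g(y)}\,dy.
\end{equation*}

\begin{theorem}\label{thm:rc}
The time $t_*$ is the unique solution of $a(t_*)=\alpha$, and
\begin{equation*}
    \rho_{\mathrm{RC}}(\Phi_n)\xrightarrow{\proba}\frac{s(t_*)}{\alpha}=1-\frac{b(t_*)}{\alpha}.
\end{equation*}
\end{theorem}

The factor $1/\alpha$, omitted in \cite[Theorem~2]{ubjs}, is needed because $s$ counts satisfied clauses per variable. The proof in Appendix~\ref{ap:rc} rewrites RC as a single pass through the clauses. It then follows the waiting-time argument that Coppersmith, Gamarnik, Hajiaghayi and Sorkin \cite{cghs} used for their Online-Lazy algorithm in the case $K=2$.

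\section{Conclusion}

The limiting size of the SDG independent set follows from one weighted count per degree class, under a first moment assumption only. The argument uses the fact that priorities are static, so that a node leaves its class only by being activated or blocked. For the dynamic degree greedy algorithm, nodes also move between classes, and the present proof does not apply.

\appendix

\section{Weighted counting for the static degree greedy algorithm}\label{ap:sdg}

\paragraph{The exploration.}
Reveal the pairing as the algorithm runs. When a node is activated, expose the partners of its unpaired half-edges one at a time, and block any unexplored node that is reached. Time $s$ is the number of pairs exposed so far, so exactly
\begin{equation*}
    U_s=N-2s
\end{equation*}
half-edges are unpaired at time $s$. Let $\mathcal F_s$ be the history up to time $s$, including the choice of the half-edge to be paired next. The unexposed part of a uniform pairing is uniform. Hence, given $\mathcal F_s$, the partner of that half-edge is uniform among the other $U_s-1$ unpaired half-edges.

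Call a half-edge \emph{live} if it is unpaired and its node is not blocked. The live half-edges are thus all those of the unexplored nodes, together with the unpaired ones of the node being processed. Let $\tau_i$ be the first time at which no node of degree at most $i$ has a live half-edge. These are stopping times, $\tau_0=0$, and the node being processed has degree $i$ exactly when $\tau_{i-1}\le s<\tau_i$. Put
\begin{equation*}
    Q_i=\sqrt{1-2\tau_i/N}.
\end{equation*}
We will show that $Q_i\xrightarrow{\proba}q_i$, and then read off the number of active nodes.

\paragraph{A nearly conserved quantity.}
Fix $i\ge1$ and $\eps\in(0,1)$; implicit constants depend only on these. Let $Y_s$ be the number of live half-edges at nodes of degree $i$ at time $s$, so that $Y_0=in_i$ and $Y_{\tau_i}=0$. We stop at
\begin{equation*}
    \sigma=\min\bigl\{\tau_i,\ \lfloor (1-\eps^2)N/2\rfloor\bigr\}.
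\end{equation*}
Then $U_s\ge\eps^2N$ for $s\le\sigma$, and $\sigma=\tau_i$ whenever $Q_i\ge\eps$.

For $s<\sigma$, the half-edge being paired is counted in $Y_s$ exactly when $s\ge\tau_{i-1}$. Therefore
\begin{equation*}
    Y_{s+1}=Y_s-\mathbf 1_{\{s\ge\tau_{i-1}\}}-\xi_s,
\end{equation*}
where $\xi_s$ is the loss caused by its partner. This loss is $i$ if the partner lies at an unexplored node of degree $i$, it is $1$ if the partner closes a loop at a node of degree $i$, and it is $0$ otherwise. All but at most $i$ of the half-edges counted in $Y_s$ lie at unexplored nodes, and $Y_s\le U_s$. Consequently,
\begin{equation}\label{eq:loss}
    \E[\xi_s\mid\mathcal F_s]=\frac{iY_s+O(1)}{U_s-1}=\frac{iY_s}{U_s}+O(1/N).
\end{equation}
To cancel this loss, define for $s\le\sigma$
\begin{equation*}
    w_s=(1-2s/N)^{-i/2}\in[1,\eps^{-i}],
    \qquad
    M_s=w_sY_s+\sum_{\tau_{i-1}<r\le s}w_r .
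\end{equation*}
For $s<\sigma$ we have $w_s=w_{s+1}(1-2/U_s)^{i/2}=w_{s+1}(1-i/U_s)+O(1/N^2)$, and so
\begin{equation*}
    M_{s+1}-M_s=w_{s+1}(Y_s-\xi_s)-w_sY_s
    =w_{s+1}\Bigl(\frac{iY_s}{U_s}-\xi_s\Bigr)+O(1/N).
\end{equation*}
Thus the increments of $M$, stopped at $\sigma$, are bounded, and by \eqref{eq:loss} their conditional means are $O(1/N)$. There are at most $N/2$ of them, so these means sum to $O(1)$. The centered increments are martingale differences, hence orthogonal, and their sum has variance $O(N)$. Chebyshev's inequality now gives
\begin{equation}\label{eq:conserved}
    M_\sigma=M_0+O_{\proba}(\sqrt N)=in_i+O_{\proba}(\sqrt N).
\end{equation}

Since the weights are monotone and bounded, replacing the sum in $M_\sigma$ by an integral and dropping the rounding in $\sigma$ changes it by $O(1)$. Substitute $x=\sqrt{1-2r/N}$, for which $w_r=x^{-i}$ and $dr=-Nx\,dx$. After division by $N$, and with $\vee$ denoting the maximum, \eqref{eq:conserved} becomes
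\begin{equation}\label{eq:balance}
    \int_{Q_i\vee\eps}^{Q_{i-1}\vee\eps}x^{1-i}\,dx+R=\frac{ip_i}{\lambda}+o_{\proba}(1),
\end{equation}
where $R=w_\sigma Y_\sigma/N$ is nonnegative and vanishes when $Q_i\ge\eps$.

\paragraph{The ends of the phases.}
We prove $Q_i\xrightarrow{\proba}q_i$ by induction, starting from $Q_0=q_0=1$. Suppose that $Q_{i-1}\xrightarrow{\proba}q_{i-1}$. If $q_{i-1}=0$, the claim follows from $0\le Q_i\le Q_{i-1}$. Otherwise take $0<\eps<q_{i-1}$. The integrand in \eqref{eq:balance} is bounded on $[\eps,1]$, so the upper limit may be replaced by $q_{i-1}$. Subtracting from \eqref{eq:q} gives
\begin{equation*}
    \int_{q_i}^{Q_i\vee\eps}x^{1-i}\,dx=R+\delta_n,\qquad\text{where }\delta_n\xrightarrow{\proba}0.
\end{equation*}
The integrand is at least $1$. If $Q_i\ge\eps$, then $R=0$, and so $|Q_i-q_i|\le|\delta_n|$. If $Q_i<\eps$, then $R\ge0$ forces $q_i\le\eps+|\delta_n|$. In both cases $|Q_i-q_i|\le\eps+|\delta_n|$. As $\eps$ is arbitrarily small, the induction is complete.

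\paragraph{The size of the independent set.}
Clearly $A_0/n=n_0/n\to I_0$. For $i\ge1$, each pair exposed between $\tau_{i-1}$ and $\tau_i$ contains one half-edge of an active node of degree $i$, or two if it is a loop. Hence $iA_i=\tau_i-\tau_{i-1}+L_i$, where $L_i$ counts these loops. Two given half-edges are paired with probability $1/(N-1)$, so $\E L_i\le n_i\binom i2/(N-1)\le i$. It follows that
\begin{equation*}
    \frac{A_i}{n}=\frac{N}{2in}\bigl(Q_{i-1}^2-Q_i^2\bigr)+\frac{L_i}{in}\xrightarrow{\proba}I_i .
\end{equation*}
Finally, $A_i\le n_i$ gives, for every fixed $k$,
\begin{equation*}
    0\le\rho_{\mathrm{SDG}}(G)-\sum_{i\le k}\frac{A_i}{n}\le1-\sum_{i\le k}\frac{n_i}{n}\longrightarrow\sum_{i>k}p_i .
\end{equation*}
Letting $k\to\infty$ proves Theorem~\ref{thm:sdg}. \qed

\section{Waiting times for the random clause algorithm}\label{ap:rc}

\paragraph{The constant.}
The function $g$ is positive and decreasing on $[0,1)$, and $g(t)=O(1-t)$. Thus $a$ increases from $0$ to $\infty$ and takes the value $\alpha$ exactly once. Put $\beta_j=\binom Kj x^j(t/2)^{K-j}$ for $0\le j\le K$, and $\beta_{K+1}=0$. Then
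\begin{equation*}
    \beta_0=h,\qquad\sum_{j=1}^K\beta_j=g,\qquad
    \beta_j'=-\frac{j\beta_j}{x}+\frac{(j+1)\beta_{j+1}}{2x}.
\end{equation*}
As long as $a(t)<\alpha$, these identities show that
\begin{equation*}
    u_j=(\alpha-a)\beta_j,\qquad U=(\alpha-a)g,\qquad f=b+(\alpha-a)h,\qquad s=\alpha-U-f
\end{equation*}
solve \eqref{eq:rc} with the required initial values. For the last formula, note that the right-hand sides of all the equations in \eqref{eq:rc} sum to zero. The solution is unique because the system is smooth where $x,U>0$. Hence $a(t_*)=\alpha$ and $s(t_*)=\alpha-b(t_*)$.

\paragraph{The convergence.}
Shuffle the clauses uniformly and always take the first undecided one. This is a realization of RC, because decided clauses stay decided and the order of the unread clauses remains uniform. The algorithm therefore reads $m$ independent clauses once each. A clause ends up falsified exactly when it is already falsified on being read.

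Extend the list to an infinite independent sequence of clauses. When $k<n$ variables are assigned, the next clause is falsified with probability $h(k/n)$ and undecided with probability $g(k/n)$, whatever the past. Let $W_k$ count the clauses read while exactly $k$ variables are assigned, and let $Z_k\le W_k$ count the falsified ones among them. The pairs $(W_k,Z_k)$ are independent, $W_k$ is geometric with mean $1/g(k/n)$, and $\E Z_k=h(k/n)/g(k/n)$. For fixed $t<1$ and $k<tn$, both second moments are at most $2/g(t)^2$. Chebyshev's inequality and the convergence of Riemann sums give
\begin{equation*}
    \frac1n\sum_{k<tn}W_k\xrightarrow{\proba}a(t),\qquad
    \frac1n\sum_{k<tn}Z_k\xrightarrow{\proba}b(t).
\end{equation*}
Take $0<t_-<t_*<t_+<1$. With probability tending to one, $m$ lies between $\sum_{k<t_-n}W_k$ and $\sum_{k<t_+n}W_k$. The number of falsified clauses among the first $m$ then lies between the corresponding sums of the $Z_k$. Letting $t_\pm\to t_*$ shows that this number is $nb(t_*)+o_{\proba}(n)$, which proves Theorem~\ref{thm:rc}. \qed

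\end{document}
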